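# Polynomial-Size Isometric Embeddings of Multiple Populations and the Minimal Meta-Simplex

Claude

*Autonomous unpublished manuscript*

**Abstract.** Boll, Cassel, Albers, Petra and Schnörr embed the replicator dynamics of $n$ populations with $c$ strategies each into a single population with $c^n$ strategies. Their embedding is a Fisher-Rao isometry, has a linear left inverse, preserves time and turns linear payoffs into matrix games. For $n\ge3$ we construct an embedding with these four properties and at most $7n^2c^3$ strategies. We also determine how small a reduction to matrix games can be. If one continuous injective map and one change of time have to serve all linear payoffs, including interactions within populations, then the least number of strategies is exactly $\min\{c^n,\binom{n(c-1)+2}{2}\}$. For fixed $c$, our isometric embedding therefore has the optimal order $n^2$ in this class.

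**Keywords:** Replicator dynamics, Polymatrix games, Isometric embedding, Information geometry, Lotka-Volterra systems

## 1 Introduction

### 1.1 Overview, Contribution

Coupled replicator equations on a product of simplices describe asymmetric games, games on networks and assignment flows. With linear payoffs they are known as *polymatrix replicators* (Alishah et al., 2015). One way to study them is to realize them on an invariant submanifold of a single population. For two populations this leads to the Wright manifold (Gaunersdorfer et al., 1991). Boll et al. (2024) treat $n$ populations and arbitrary payoffs by passing to the *meta-simplex* of joint distributions, which has $c^n$ vertices.

This paper answers two questions raised by their embedding theorem.

- *Is exponential size necessary?* It is not. For $n\ge3$, Theorem 3.1 gives an isometric, time-preserving embedding with a linear left inverse and at most $7n^2c^3$ strategies. It applies to all payoffs. For nonconstant polynomial payoffs it does not raise the degree, and it preserves Nash equilibria.
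- *What is the least size?* Consider all continuous injective maps that carry every linear game to a matrix game, up to a common change of time. By Theorem 4.3, the least size of such a map is $\min\{c^n,\binom{n(c-1)+2}{2}\}$. In particular, the meta-simplex of joint distributions is minimal exactly if $n\le2$, or $n=3$ and $c\le3$.

Apart from Boll et al. (2024), the closest work concerns canonical forms of polynomial differential equations.

- Brenig and Goriely (1989) take the monomials of a system as new variables and obtain a Lotka-Volterra system. By Hofbauer (1981), the latter is a replicator equation after a change of time. Andrade et al. (2021) combine both steps to embed general systems into matrix games. This method supplies the upper bound in Theorem 4.3, which we do not claim as new. It does not control the metric.
- Hernández-Bermejo and Fairén (1997) bound the number of variables produced by such a procedure. For the related problem of quadratization, Bychkov and Pogudin (2021) optimize over monomial variables, and Alauddin (2020) shows that other variables can do better. See Kramer and Pogudin (2025) for a survey.

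Our contributions are the exact isometry at polynomial size and the sharp lower bound, which assumes no algebraic form of the embedding.

### 1.2 Organization

Section 2 recalls the known embedding and defines reductions. Section 3 constructs the isometric embedding, Section 4 determines the minimal size, and Section 5 lists what remains open. Auxiliary facts are collected in Appendix A and the longer proofs in Appendix B.

### 1.3 Basic Notation

Throughout, $n\ge1$, $c\ge2$, $d=n(c-1)$ and $[k]=\{1,\dots,k\}$. Differentials are written $\mathrm d f$, and $\partial_v$ is the derivative in direction $v$. For spaces of functions $\mathcal A,\mathcal B$, the span of all products is $\mathcal A\mathcal B$. For finite families $\mu,\nu$ of functions, $|\mu|$ is the sum of the entries, $(\mu,\nu)$ is the concatenation, and $\mu\otimes\nu$ is the family of all products.

## 2 Preliminaries

### 2.1 Fisher-Rao Geometry, Replicator Dynamics

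The open simplex $\mathcal S_N=\{p\in\mathbb R^N: p>0,\ \sum_kp_k=1\}$ carries the Fisher-Rao metric $\sum_k(\mathrm dp_k)^2/p_k$ and the replicator operator $R_p=\operatorname{Diag}(p)-pp^\top$. The states of $n$ populations form $\mathcal W=(\mathcal S_c)^n$, with metric
$$g=\sum_{i\in[n]}g_i,\qquad g_i=\sum_{a\in[c]}\frac{(\mathrm dW_{ia})^2}{W_{ia}}.$$
A payoff $F\colon\mathcal W\to\mathbb R^{n\times c}$ generates the dynamics
$$\dot W_{ia}=W_{ia}X_{ia}(W),\qquad X_{ia}=\sum_{b\in[c]}W_{ib}\,(F_{ia}-F_{ib}).\tag{1}$$
If $F$ is defined on the closure $\overline{\mathcal W}$, its set of Nash equilibria is $\operatorname{NE}(F)=\{W\in\overline{\mathcal W}:X(W)\le0\}$.

The span $\mathcal P$ of the functions $W_{ia}$ is the space of affine functions on $\mathcal W$ and has dimension $d+1$. A payoff is *linear* if its entries lie in $\mathcal P$. This includes constant payoffs and interactions within a population.

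We identify $\mathcal W$ with $E=\{\theta\in\mathbb R^{n\times c}:\sum_a\theta_{ia}=0\text{ for all }i\}$ through
$$W_{ia}=\frac{e^{\theta_{ia}}}{Z_i},\qquad Z_i=\sum_be^{\theta_{ib}}.$$
Then
$$\partial_vW_{ia}=W_{ia}\big(v_{ia}-\langle v_i,W_i\rangle\big),\qquad v\in E.\tag{2}$$
For the linear payoff $F=\ell\,v$ with $\ell\in\mathcal P$ and $v\in E$, equation (1) thus reads $\dot\theta=\ell\,v$.

### 2.2 Reductions to Matrix Games

Boll et al. (2024, Theorems 3.1 and 3.5) prove the following. The map $T(W)=W_1\otimes\dots\otimes W_n$ embeds $\mathcal W$ isometrically into $\mathcal S_{c^n}$, with marginalization $M$ as a linear left inverse. It carries (1) to $\dot p=R_p[QF(Mp)]$, where $Q=M^\top$.

Every smooth embedding carries (1) to replicator dynamics on its image for some payoff. What distinguishes $T$ dynamically is that linear payoffs remain linear. The next definition retains only this property.

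**Definition 2.1 (Reduction).** A *reduction of size $N$* consists of a continuous injective map $\Phi\colon\mathcal W\to\mathcal S_N$ and a continuous function $\lambda\colon\mathcal W\to(0,\infty)$ with the following property. For every linear payoff there is a matrix $\widehat A\in\mathbb R^{N\times N}$ such that, along every solution of (1), the curve $p=\Phi(W)$ is differentiable and
$$\lambda(W)\,\dot p=R_p[\widehat Ap].\tag{3}$$
The reduction is *time-preserving* if $\lambda=1$.

Neither $\Phi$ nor $\lambda$ depends on the payoff. The map $T$ is a time-preserving reduction of size $c^n$.

## 3 Embedding into a Small Meta-Simplex

Let $\bar W=(W_{jb}/n)_{j\in[n],\,b\in[c]}$. The family $\bar W\otimes\bar W$ spans all quadratic polynomials, and hence contains in its span the growth rates $X_{ia}$ of every linear game. However, it induces the metric $\frac2ng$ instead of $g$. Repeated sampling from $W_i$ would restore the missing information, but creates too many outcomes when $n$ and $c$ are large. We instead toss coins with success probability
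$$s_{ia}=\frac{W_{ia}}{1+W_{ia}}.$$
After weighting by $(1+W_{ia})^2$, each toss contributes exactly the term $(\mathrm dW_{ia})^2/W_{ia}$ of $g$.

Let $n\ge3$. For $i\in[n]$ and $m\in\mathbb N$ define the families
$$\beta_i^m=\Big((1+W_{ia})^2\tbinom mk s_{ia}^k(1-s_{ia})^{m-k}\Big)_{a\in[c],\,0\le k\le m},\qquad\rho_i=(2W_{ia}W_{ib})_{a<b},$$
$$\nu_i=\tfrac12\,(W_i\otimes\bar W,\ 1),\qquad\nu_i'=\tfrac12\,(W_i,\ \bar W),$$
and combine them into
$$\alpha_i=\frac1{c+3}\big(\beta_i^{\,n(c+3)},\ \rho_i\big),\qquad\gamma_i=\frac1{c+3}\big(\beta_i^3\otimes\nu_i,\ \rho_i\otimes\nu_i'\big).$$
The blocks $\alpha_i$ enlarge the metric, while the blocks $\gamma_i$ make all growth rates linear. The numbers
$$b_+=1+\frac2{n(c+3)},\qquad b_-=\frac1n\Big(1+\frac5{c+3}\Big)$$
satisfy $b_-<1<b_+$. Choose $\tau\in(0,1)$ with $\tau b_++(1-\tau)b_-=1$ and set
$$\Phi=\frac1n\big(\tau\alpha_i,\ (1-\tau)\gamma_i\big)_{i\in[n]}.\tag{4}$$
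This rational map has no pole on $\overline{\mathcal W}$.

**Theorem 3.1 (Polynomial-Size Embedding Theorem).** *For $n\ge3$, the map (4) has $N\le7n^2c^3$ entries and the following properties.*

*(a) It is an isometric embedding $\mathcal W\to\mathcal S_N$, and $L\circ\Phi=\mathrm{id}$ for a linear map $L$.*

*(b) For every payoff $F$, it carries (1) to $\dot p=R_p[\widehat F(p)]$ for a payoff $\widehat F$ on $\mathcal S_N$. If $F$ is polynomial of degree at most $D$, where $D\ge1$, then $\widehat F$ can be chosen polynomial of degree at most $D$. In particular, $\Phi$ is a time-preserving reduction.*

*(c) For polynomial $F$ and this choice of $\widehat F$, one has $\Phi(\operatorname{NE}(F))=\operatorname{NE}(\widehat F)\cap\Phi(\overline{\mathcal W})$.*

*Proof.* Section B.1. ∎

Two features of $T$ are not retained. Its left inverse maps the whole simplex into $\overline{\mathcal W}$, and its payoffs are transformed by a constant matrix $Q$. Corollary 4.4(d) shows that either feature forces $N\ge c^n$.

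## 4 The Minimal Number of Strategies

Let $(\Phi,\lambda)$ be any reduction of size $N$, regarded as a pair of functions on $E$. Put
$$f_k=\log\frac{\Phi_k}{\Phi_1},\qquad h=\frac\lambda{\Phi_1},$$
$$\mathcal V=\operatorname{span}\{e^{f_k}:k\in[N]\},\qquad\mathcal U=\operatorname{span}\{\partial_vf_k:v\in E,\ k\in[N]\}.$$
The first lemma shows that these derivatives exist and turns the problem into a dimension count, since $N\ge\dim\mathcal V$.

**Lemma 4.1 (Regularity Lemma).** *The map $\Phi$ is a real-analytic immersion, $\lambda$ is real-analytic, and*
$$h\,\mathcal U\mathcal P\subseteq\mathcal V.\tag{5}$$

*Proof.* Section B.2. ∎

If $\mathcal U$ is large, (5) gives a quadratic lower bound. But $\mathcal U$ can be small: for $T$ it consists of the constants. We therefore single out the directions along which $\Phi$ is an exponential family,
$$K=\{v\in E:\partial_vf_k\text{ is constant for all }k\}=\{v\in E:\partial_vu=0\text{ for all }u\in\mathcal U\}.$$
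These directions can be detected at a single point.

**Lemma 4.2 (Rigidity Lemma).** *There is a point $\theta_0\in E$ at which the common kernel of the differentials $\mathrm du$, $u\in\mathcal U$, equals $K$.*

*Proof.* Section B.3. ∎

Small codimension of $K$ forces exponentially many strategies, and large codimension forces quadratically many. Both estimates are sharp.

**Theorem 4.3 (Minimal Meta-Simplex Theorem).** *For $n\ge1$ and $c\ge2$, the least size of a reduction in the sense of Definition 2.1 is*
$$N_*=\min\Big\{c^n,\ \binom{n(c-1)+2}{2}\Big\}.$$

*Proof.* Section B.4. ∎

**Corollary 4.4.**

*(a) The reduction $T$ has minimal size exactly if $n\le2$, or $n=3$ and $c\le3$.*

*(b) The least size of a time-preserving reduction lies between $N_*$ and $(\frac c{c-1})^2N_*$.*

*(c) For fixed $c$, the least size of an isometric time-preserving reduction is $\Theta(n^2)$.*

*(d) A reduction has size at least $c^n$ if it has a linear left inverse mapping $\mathcal S_N$ into $\overline{\mathcal W}$. The same holds if $\partial_v\Phi=R_\Phi[Qv]$ for all $v\in E$, with a constant matrix $Q$.*

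*Proof.* (a) With $q=c-1$ we have
$$c^n-\binom{d+2}2=\sum_{k\ge3}\binom nkq^k-n\binom{q+1}2.$$
This is negative for $n\le2$ and positive for $n\ge4$. For $n=3$ it is negative if $q\le2$ and positive if $q\ge3$.

(b) If $N_*=c^n$, use $T$. Otherwise merge symmetric entries of $\bar W\otimes\bar W$ to obtain an injective map $\Phi$ with $\binom{nc+1}2\le(\frac c{c-1})^2\binom{d+2}2$ entries. For linear payoffs, their growth rates $X_{ia}+X_{jb}$ are quadratic polynomials, so they form a vector $\widehat A\Phi$. Its mean under $\Phi$ vanishes because $|\Phi|=1$. This gives (3) with $\lambda=1$.

(c) Combine Theorems 3.1 and 4.3.

(d) In the first case, $\overline{\mathcal W}$ is a linear image of $\overline{\mathcal S_N}$ and has $c^n$ vertices. In the second case $K=E$, and Case 1 of Section B.4 applies. ∎

## 5 Conclusion

Many populations can be represented by a single one with polynomially many strategies, while keeping the metric, the time parameter and the linearity of payoffs. Theorem 4.3 gives the exact minimal size when a common change of time is allowed and the metric is unconstrained.

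Under further constraints our bounds are not exact in general. For time-preserving reductions a factor of at most $(\frac c{c-1})^2$ remains, and for isometric time-preserving ones a factor of order $c$. The lower bound does not address embeddings, or changes of time, that are tailored to one game.

## References

Alauddin F (2020) Quadratization of ODEs: monomial vs. non-monomial. arXiv:2011.03959

Alishah HN, Duarte P, Peixe T (2015) Conservative and dissipative polymatrix replicators. arXiv:1507.07823

Amari S, Nagaoka H (2000) Methods of Information Geometry. AMS and Oxford University Press

Andrade GP, Frongillo R, Piliouras G (2021) Learning in matrix games can be arbitrarily complex. arXiv:2103.03405

Boll B, Cassel J, Albers P, Petra S, Schnörr C (2024) A geometric embedding approach to multiple games and multiple populations. arXiv:2401.05918

Brenig L, Goriely A (1989) Universal canonical forms for time-continuous dynamical systems. Phys Rev A 40:4119–4122

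Bychkov A, Pogudin G (2021) Optimal monomial quadratization for ODE systems. arXiv:2103.08013

Gaunersdorfer A, Hofbauer J, Sigmund K (1991) On the dynamics of asymmetric games. Theor Popul Biol 39:345–357

Hartman P, Nirenberg L (1959) On spherical image maps whose Jacobians do not change sign. Amer J Math 81:901–920

Hernández-Bermejo B, Fairén V (1997) Lotka-Volterra representation of general nonlinear systems. Math Biosci 140:1–32

Hofbauer J (1981) On the occurrence of limit cycles in the Volterra-Lotka equation. Nonlinear Anal 5:1003–1007

Kramer B, Pogudin G (2025) Discovering polynomial and quadratic structure in nonlinear ordinary differential equations. arXiv:2502.10005

## Appendix A Additional Lemmata

For a family $\mu$ of positive smooth functions let $G(\mu)=\sum_k(\mathrm d\mu_k)^2/\mu_k$. The following are the usual rules for Fisher information (Amari and Nagaoka, 2000).

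**Lemma A.1.** *$G$ is additive under concatenation and homogeneous under multiplication by positive constants. It is unchanged when equal entries are replaced by their sum. If $|\nu|=1$, then $G(\mu\otimes\nu)=G(\mu)+|\mu|\,G(\nu)$.*

*Proof.* The first three claims are immediate. For the last, expand $\sum_{k,l}\mu_k\nu_l(\mathrm d\log\mu_k+\mathrm d\log\nu_l)^2$. The cross term is $2\,\mathrm d|\mu|\,\mathrm d|\nu|=0$. ∎

We count dimensions by Macaulay's method of initial monomials. Order the monomials in $y_1,\dots,y_d$ by total degree and then lexicographically. The *initial monomial* of a nonzero power series is the least one that occurs in it. By Gaussian elimination, a $k$-dimensional space of power series has exactly $k$ initial monomials.

**Lemma A.2.** *Let $k\le l$. If each of $k$ distinct monomials is multiplied by at least $l$ elements of $\{1,y_1,\dots,y_d\}$, then at least $l+(l-1)+\dots+(l-k+1)$ distinct products arise.*

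*Proof.* For monomials $b\ne b'$, the equation $bx=b'x'$ has at most one solution $(x,x')$ in $\{1,y_1,\dots,y_d\}^2$. Hence the $j$-th monomial contributes at least $l-(j-1)$ new products. ∎

For $\gamma\in[c]^n$ define the cone
$$\mathcal C_\gamma=\{v\in E:v_{i\gamma_i}=\max_av_{ia}\text{ for all }i\in[n]\}.$$

**Lemma A.3.** *Covering an affine subspace of $E$ of codimension $r\le c-1$ requires at least $c^{n-1}(c-r)$ of the cones $\mathcal C_\gamma$.*

*Proof.* We use induction on $n$, starting from the trivial case $n=0$, $r=0$. Let the projection $B$ of the subspace to the first factor of $E$ have codimension $r_1$. The fibres over $B$ have codimension $r-r_1$ in the product of the other factors.

Consider the linear parts of the functions $v_{1a}$, $a\in[c]$, on $B$. Their differences span the dual of the direction space of $B$. Their convex hull therefore has at least $\dim B+1=c-r_1$ vertices. Moving far in a direction that exposes a vertex, we reach a point of $B$ at which only indices belonging to that vertex maximize $v_{1a}$.

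This gives $c-r_1$ points with pairwise disjoint sets of maximizers. No cone $\mathcal C_\gamma$ meets two of the corresponding fibres. By induction, the number of cones is at least
$$(c-r_1)\,c^{n-2}\,(c-r+r_1)\ge c^{n-1}(c-r).\qquad∎$$

## Appendix B Proofs

### B.1 Proof of Theorem 3.1

*Size.* The blocks $\alpha_i$ and $\gamma_i$ together have
$$nc(c+3)+5c+\tbinom c2+4nc^3+\tbinom c2c(n+1)$$
entries. For $n\ge3$ and $c\ge2$ this is at most $(\frac54+\frac5{12}+\frac1{12}+4+\frac23)\,nc^3<7nc^3$.

*(a)* A coin with success probability $s=x/(1+x)$ has
$$G(s,1-s)=\frac{(\mathrm ds)^2}{s(1-s)}=\frac{(\mathrm dx)^2}{x(1+x)^2}.$$
By Lemma A.1, the binomial distribution of $m$ tosses has $m$ times this value. The single function $(1+x)^2$ has $G=4(\mathrm dx)^2$. Hence
$$|\beta_i^m|=c+2+\sum_aW_{ia}^2,\qquad G(\beta_i^m)=4\sum_a(\mathrm dW_{ia})^2+m\,g_i.$$
Removing the diagonal from $W_i\otimes W_i$ gives
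$$|\rho_i|=1-\sum_aW_{ia}^2,\qquad G(\rho_i)=2g_i-4\sum_a(\mathrm dW_{ia})^2.$$
So $(\beta_i^m,\rho_i)$ has sum $c+3$ and $G=(m+2)g_i$. Since $G(\bar W)=g/n$, both $\nu_i$ and $\nu_i'$ have sum $1$ and $G=\frac12(g_i+g/n)$. It follows that $|\alpha_i|=|\gamma_i|=1$ and
$$G(\alpha_i)=n\,b_+\,g_i,\qquad G(\gamma_i)=\frac5{c+3}\,g_i+\frac12\Big(g_i+\frac gn\Big).$$
Summing over $i$ yields $|\Phi|=1$ and $G(\Phi)=(\tau b_++(1-\tau)b_-)\,g=g$.

The entries of $\beta_i^3$ with $k=0$ and $k=1$ are $1-s_{ia}$ and $3s_{ia}$. The block $\beta_i^3\otimes\nu_i$ therefore shows that
$$W_{ib}\,\mathcal P+s_{ia}W_{ib}\,\mathcal P\subseteq\operatorname{span}\{\Phi_1,\dots,\Phi_N\}\qquad\text{for all }i,a,b.\tag{6}$$
In particular $L\circ\Phi=\mathrm{id}$ for a linear map $L$, and so $\Phi$ is an embedding.

*(b)* Each entry $\Phi_k$ is a positive multiple of $\prod_{i,a}W_{ia}^{\varepsilon_{k,ia}}(1+W_{ia})^{\delta_{k,ia}}$, with integer exponents and $\varepsilon_{k,ia}\ge0$. Its derivative along the vector field (1) is $\Phi_kH_k$, where
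$$H_k=\sum_{i,a}\big(\varepsilon_{k,ia}+\delta_{k,ia}\,s_{ia}\big)X_{ia}.\tag{7}$$
From $|\Phi|=1$ we get $\langle\Phi,H\rangle=0$. Thus $p=\Phi(W)$ satisfies $\dot p=R_p[H(W)]$, and it suffices to find $\widehat F$ with $\widehat F\circ\Phi=H$.

The block $\rho_i\otimes\nu_i'$ contains the $c$ entries $W_{i1}W_{i2}W_{ia}$, $a\in[c]$. Normalizing the corresponding coordinates of $p$ for each $i$ defines a smooth map $P\colon\mathcal S_N\to\mathcal W$ with $P\circ\Phi=\mathrm{id}$. For arbitrary $F$, take $\widehat F=H\circ P$.

If $F$ is linear, then $X_{ia}\in\sum_bW_{ib}\mathcal P$ by (1). Now (6) and (7) give $H=\widehat A\Phi$ for a matrix $\widehat A$, and we take $\widehat F(p)=\widehat Ap$. If $F$ has degree at most $D$, write $F=\sum_j\varphi_jF^j$ with linear payoffs $F^j$ and scalar polynomials $\varphi_j$ of degree at most $D-1$. With $\widehat A^j$ the matrix belonging to $F^j$, take $\widehat F(p)=\sum_j\varphi_j(Lp)\,\widehat A^jp$.

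*(c)* The identities above extend continuously to $\overline{\mathcal W}$. Since $\langle\Phi,H\rangle=0$, we must show that $X(W)\le0$ if and only if $H(W)\le0$.

If $X\le0$, then $\sum_aW_{ia}X_{ia}=0$ forces all $W_{ia}X_{ia}$ to vanish. If $H\le0$, then all $\Phi_kH_k$ vanish for the same reason. Differentiating $L\circ\Phi=\mathrm{id}$ shows that $L$ maps $(\Phi_kH_k)_k$ to $(W_{ia}X_{ia})_{i,a}$, so again all $W_{ia}X_{ia}$ vanish.

In both cases (7) becomes $H_k=\sum_{i,a}\varepsilon_{k,ia}X_{ia}$. The coefficients are nonnegative, and each $X_{ia}$ is itself one of the $H_k$, namely for the entry of $\alpha_i$ with one success of coin $a$. The equivalence follows. ∎

### B.2 Proof of Lemma 4.1

For the constant payoff $v\in E$, the solutions of (1) are the lines $\theta+tv$. By (3), the derivative $\partial_v\Phi$ exists and
$$\lambda\,\partial_v\Phi=Y_v\circ\Phi\tag{8}$$
for a polynomial vector field $Y_v$. Hence $\Phi$ is $C^1$. If $\partial_v\Phi(\theta)=0$, then $\Phi(\theta)$ is a zero of $Y_v$. Uniqueness for the equation $\dot p=Y_v(p)/\lambda(\theta+tv)$ makes $\Phi$ constant on $\theta+\mathbb Rv$, and injectivity gives $v=0$. So $\Phi$ is an immersion.

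For the payoff $\ell v$ with $\ell\in\mathcal P$, equation (3) gives
$$\lambda\,\ell\,\partial_vf_k=(\widehat A\Phi)_k-(\widehat A\Phi)_1.$$
Dividing by $\Phi_1$ proves (5).

Fix $\theta\in E$ and a basis $v_1,\dots,v_d$ of $E$, and let $\phi^j$ be the local flow of $Y_{v_j}$. The map
$$\Psi(t)=\phi^1_{t_1}\circ\dots\circ\phi^d_{t_d}(\Phi(\theta))$$
is analytic near $0\in\mathbb R^d$. By (8), it has rank $d$ at $0$, and each flow moves along the image of a line with locally bounded speed $\lambda$. Thus $\Psi=\Phi\circ\chi$ for a map $\chi$ with $\chi(t)\to\theta$ as $t\to0$.

Choose $u\in\mathcal U$ with $u(\theta)\ne0$. By (5), $\lambda uW_{ia}$ and $\lambda u$ are linear forms in $\Phi$. Therefore $W_{ia}\circ\chi$ is a quotient of linear forms in $\Psi$ whose denominator is nonzero near $0$. So $\chi$ is analytic, and its differential at $0$ is invertible by the chain rule. Consequently $\Phi=\Psi\circ\chi^{-1}$ and $\lambda=(\lambda u)/u$ are analytic near $\theta$. ∎

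### B.3 Proof of Lemma 4.2

Let $K_\theta$ be the common kernel of the differentials $\mathrm du|_\theta$, $u\in\mathcal U$. Equivalently, it is the common kernel of the Hessians $D^2f_k|_\theta$. Clearly $K\subseteq K_\theta$, so we are done if some $K_\theta$ is zero. Otherwise choose a nonempty connected open set $O$ on which $\dim K_\theta$ is constant and some $u_0\in\mathcal U$ has no zero. We shall shrink $O$ finitely many times.

*Step 1: the kernels are tangent to affine leaves.* This argument is classical; compare Hartman and Nirenberg (1959). Let $\xi,\eta$ be local sections of the bundle $(K_\theta)_{\theta\in O}$, and let $w\in E$. Differentiating $D^2f_k[\xi,\eta]=0$ along $w$ gives $D^3f_k[\xi,\eta,w]=0$. Differentiating $D^2f_k[\xi,w]=0$ along $\eta$ then gives $D^2f_k[\partial_\eta\xi,w]=0$. Thus $\partial_\eta\xi$ is again a section. The bundle is therefore integrable, and its leaves are open subsets of affine subspaces. On each leaf, every $u\in\mathcal U$ is constant and every $f_k$ is affine.

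*Step 2: separation of exponents.* Write $k\sim l$ if $\mathrm d(f_k-f_l)$ vanishes on $K_\theta$. After shrinking $O$, this equivalence relation does not depend on $\theta\in O$. By (5), for each $u\in\mathcal U$ we can write
$$hu=\sum_I(hu)_I,\qquad(hu)_I\in\operatorname{span}\{e^{f_k}:k\in I\},$$
where $I$ runs through the equivalence classes. On a leaf, the summands are multiples of exponential functions with distinct exponents, and $u/u_0$ is constant. Linear independence of exponentials gives
$$(hu)_I=\frac u{u_0}\,(hu_0)_I\quad\text{on }O.$$
Shrink $O$ so that $(hu_0)_I$ has no zero for some class $I$. Then every quotient $u/u_0$ is a smooth function of the differences $f_k-f_l$ with $k,l\in I$.

*Step 3: the leaves are parallel.* Let $\xi$ be a section, let $w\in E$, and put $\zeta=\partial_w\xi$. For $k\sim l$, differentiate $\mathrm d(f_k-f_l)[\xi]=0$ along $w$. The Hessian term vanishes, leaving $\mathrm d(f_k-f_l)[\zeta]=0$. Step 2 now gives $\partial_\zeta(u/u_0)=0$ for all $u\in\mathcal U$. With $s=\partial_\zeta u_0/u_0$, this says that
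$$D^2f_k[\zeta,w']=s\,\mathrm df_k[w']\qquad\text{for all }k\text{ and all }w'\in E.$$
For $0\ne w'\in K_\theta$ the left side vanishes, while $\mathrm df_k[w']\ne0$ for some $k$ because $\Phi$ is an immersion. Hence $s=0$, and so $\zeta\in K_\theta$.

All derivatives of sections are thus sections, which means that $K_\theta$ is constant on $O$. For $v$ in this constant space, each $\partial_vu$ vanishes on $O$, and by analyticity on $E$. Therefore $K_\theta=K$ on $O$. ∎

### B.4 Proof of Theorem 4.3

**Upper bound.** The map $T$ has size $c^n$. For the other value we use the construction of Brenig and Goriely (1989) and Hofbauer (1981). Let $\mu$ list the $\binom{d+2}2$ monomials of degree at most two in the coordinates $W_{ia}$, $a<c$. For a linear payoff, their growth rates are polynomials of degree at most two, so they form a vector $\widehat A\mu$. Then $\Phi=\mu/|\mu|$ is injective and satisfies (3) with $\lambda=1/|\mu|$.

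**Lower bound.** Fix a reduction and a point $\theta_0$ as in Lemma 4.2. Put $\kappa=\dim K$ and $r=d-\kappa$. Near $\theta_0$ we use the functions $W_{ia}-W_{ia}(\theta_0)$, $a<c$, as coordinates $y_1,\dots,y_d$.

*Preparation for $K\ne0$.* Since $\Phi$ is an immersion, some $\partial_vf_k$ with $v\in K$ is a nonzero constant. Hence $1\in\mathcal U$. By Lemma 4.2, there are also $u_1,\dots,u_r\in\mathcal U$ that vanish at $\theta_0$ and have independent differentials there.

Each $f_k$ is affine along $K$ with a fixed linear part. Thus $\mathcal V=\bigoplus_{m\in K^*}\mathcal V_m$, where
$$\mathcal V_m=\{\varphi\in\mathcal V:\varphi(\theta+v)=e^{m(v)}\varphi(\theta)\text{ for all }\theta\in E,\ v\in K\}.$$
In particular $\partial_v\mathcal V\subseteq\mathcal V$ for $v\in K$. By (5), we can write $h=\sum_{m\in\Sigma}h_m$ with $0\ne h_m\in\mathcal V_m$. Functions in $\mathcal U$ are invariant under $K$, so $h\,\mathcal U\subseteq\mathcal V$ implies $h_m\mathcal U\subseteq\mathcal V_m$. Consequently
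$$N\ge(r+1)\,\#\Sigma.\tag{9}$$

For a nonzero finite sum $\varphi$ of real exponential functions on $K$, let $\sigma_\varphi(v)$ be the maximum of $m(v)$ over the exponents $m$ occurring in $\varphi$. This function is convex. Outside finitely many hyperplanes it equals $\lim_{t\to\infty}t^{-1}\log|\varphi(tv)|$. By continuity $\sigma_{\varphi\psi}=\sigma_\varphi+\sigma_\psi$, which is the familiar additivity of Newton polytopes.

Choose $\theta_1$ with $h_m(\theta_1)\ne0$ for all $m\in\Sigma$, and restrict the identity
$$h=Z_i\cdot\big(e^{-\theta_{i1}}\,hW_{i1}\big)$$
to $\theta_1+K$. Both factors are sums of exponentials there, because $hW_{i1}\in\mathcal V$. The coefficients of $Z_i$ are positive, so none of its exponents cancel. Therefore
$$\max_{m\in\Sigma}m(v)-\max_av_{ia}\quad\text{is convex on }K\text{ for each }i.\tag{10}$$

The convex cones $C_m=\{v\in K:m(v)=\max_{m'\in\Sigma}m'(v)\}$, $m\in\Sigma$, cover $K$. By (10), the convex function $\max_av_{ia}$ is also concave on $C_m$, hence affine there. Choose $\gamma_i$ attaining this maximum at a relative interior point of $C_m$. The nonnegative affine function $\max_av_{ia}-v_{i\gamma_i}$ then vanishes on all of $C_m$. We conclude that
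$$\text{each }C_m\text{ is contained in some cone }\mathcal C_\gamma.\tag{11}$$

**Case 1: $K\ne0$ and $r\le c-1$.** By (11) and Lemma A.3, $\#\Sigma\ge c^{n-1}(c-r)$. Since $(r+1)(c-r)\ge c$, inequality (9) gives $N\ge c^n$.

**Case 2: $K\ne0$ and $r\ge c$.** Let $\mathcal Z$ be spanned by $\mathcal P$ and the functions $\partial_v(h\ell)/h$ with $v\in K$ and $\ell\in\mathcal P$. For $u\in\mathcal U$ we have $u\,\partial_v(h\ell)=\partial_v(hu\ell)\in\mathcal V$. Hence
$$\mathcal U\mathcal Z\subseteq\mathcal V/h.\tag{12}$$
We claim that
$$\dim\mathcal Z\ge d+1+\binom{\kappa+1}2.\tag{13}$$

For $v\in K$ put $\omega_v=\partial_v\log h-\partial_v\log h(\theta_0)$. If $\omega_v=0$, then all values $m(v)$, $m\in\Sigma$, agree. By (11), $v$ and $-v$ then lie in a common cone $\mathcal C_\gamma$. Each row of $v$ is thus constant, and $v=0$. So the $\omega_v$ form a space of dimension $\kappa$, with $\kappa$ nonconstant initial monomials.

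Call a monomial *mixed* if it involves coordinates of at least two populations. Let $\Pi$ delete all other monomials from a power series, so that $\Pi\mathcal P=0$. The space $\mathcal Z$ contains $\omega_vy_j+\partial_vy_j$, and $\Pi(\partial_vy_j)=0$ by (2). If $b$ is the initial monomial of $\omega_v$ and $by_j$ is mixed, then $by_j$ is therefore an initial monomial of $\Pi\mathcal Z$. For each nonconstant $b$, at least $d-(c-1)\ge\kappa$ indices $j$ make $by_j$ mixed. Lemma A.2 gives $\dim\Pi\mathcal Z\ge\binom{\kappa+1}2$, which proves (13).

For $0\le j\le r$, let $S_j$ be the germ of $\{u_1=\dots=u_j=0\}$ at $\theta_0$. It is an analytic submanifold of dimension $d-j$. By (12), for $j<r$ the kernel of the restriction map
$$(\mathcal V/h)|_{S_j}\longrightarrow(\mathcal V/h)|_{S_{j+1}}$$
contains $u_{j+1}\mathcal Z|_{S_j}$, which is isomorphic to $\mathcal Z|_{S_j}$. Moreover $(\mathcal V/h)|_{S_r}\supseteq\mathcal Z|_{S_r}$. Since $\mathcal P\subseteq\mathcal Z$, we have $\dim\mathcal Z|_{S_j}\ge d-j+1$. Using (13) for $j=0$, we obtain
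$$N\ge\sum_{j=0}^r\dim\mathcal Z|_{S_j}\ge\binom{\kappa+1}2+\sum_{j=0}^r(d-j+1)=\binom{d+2}2.$$

**Case 3: $K=0$.** Here $\dim\mathcal U\ge d$ by Lemma 4.2. Apply Lemma A.2 with $l=d+1$ to initial monomials of $\mathcal U$, and use (5). If $\dim\mathcal U\ge d+1$, this gives $N\ge\binom{d+2}2$. If $\dim\mathcal U=d$, it gives $N\ge\binom{d+2}2-1$, which is at least $c^n$ when $d\le2$. It remains to exclude the situation
$$d\ge3,\qquad\dim\mathcal U=d,\qquad N=\dim\mathcal U\mathcal P=\binom{d+2}2-1.$$
In this situation the $e^{f_k}$ form a basis of $\mathcal V=h\,\mathcal U\mathcal P$. The map $u\mapsto\mathrm du|_{\theta_0}$ is injective on $\mathcal U$, so $1\notin\mathcal U$.

*Step 1: the $e^{f_k}$ are quadratic polynomials up to a common factor.* Choose a basis $u_0,\dots,u_{d-1}$ of $\mathcal U$ in which only $u_0$ is nonzero at $\theta_0$. After a linear change of the coordinates $y$,
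$$z_j:=u_j/u_0=y_j+O(\|y\|^2),\qquad1\le j<d.$$
The space $\mathcal B=\mathcal U\mathcal P/u_0$ contains $\mathcal P$ and all $z_jy_k$. Their second-order Taylor polynomials span all monomials of degree at most two except $y_d^2$. This span already has dimension $\dim\mathcal B$. Hence every element of $\mathcal B$ that is $O(\|y\|^3)$ vanishes.

In particular $z_jy_k=z_ky_j$ for $j,k<d$. Since $d\ge3$, this implies $z_j=\sigma y_j$ for a single analytic germ $\sigma=1+\ell+O(\|y\|^2)$, where $\ell$ is a linear form in $y$. The element $(1-\ell)z_1-y_1$ of $\mathcal B$ is $O(\|y\|^3)$, so $\sigma=1/(1-\ell)$. Near $\theta_0$ we thus have
$$\mathcal U=\psi\,\mathcal P',\qquad\psi=\frac{u_0}{1-\ell},\qquad\mathcal P'=\operatorname{span}\{1-\ell,\ y_1,\dots,y_{d-1}\}.$$
Therefore $e^{f_k}=h\psi q_k$, where the polynomials $q_1,\dots,q_N$ have degree at most two and form a basis of $\mathcal P'\mathcal P$.

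*Step 2: $\psi$ is constant.* The degree of a rational function means the degree of its numerator minus that of its denominator. By (2), $\partial_v$ raises the degree of a polynomial by at most one. The space $\mathcal U$ is spanned by the functions $\partial_v\log(q_k/q_l)$, so it consists of rational functions of degree at most one. As $\psi y_1\in\mathcal U$, the function $\psi$ is rational of degree at most zero.

Suppose that an irreducible polynomial $\pi$ divides the reduced denominator of $\psi$. An element $\psi\ell'$ of $\mathcal U$ has a pole along $\pi$ unless $\pi$ divides the affine function $\ell'$. The elements without this pole therefore form a space of dimension at most one.

At most $d+1$ of the $q_k$ are divisible by $\pi$. The set $I$ of the remaining indices has at least $\binom{d+1}2-1\ge5$ elements. For distinct $k,l\in I$, no $\partial_v\log(q_k/q_l)$ has a pole along $\pi$, and $q_k/q_l$ is not constant. Hence
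$$\mathrm d\log(q_k/q_l)=u\,\alpha_{kl},$$
with one fixed nonzero $u\in\mathcal U$ and nonzero constant covectors $\alpha_{kl}\in E^*$. These forms are closed, so $\mathrm du\wedge\alpha_{kl}=0$. Since $u$ is not constant, all $\alpha_{kl}$ are proportional.

The forms $\mathrm d\log(q_k/q_l)$, viewed as rational forms in $y$, consequently have the same nonempty set of poles. The poles of such a form are exactly the irreducible polynomials that have different multiplicities in $q_k$ and $q_l$. So one irreducible polynomial has at least five different multiplicities in polynomials of degree at most two, which is impossible. Thus $\psi$ is a polynomial of degree at most zero.

*Step 3: contradiction.* Now $\mathcal U=\mathcal P'$ is a hyperplane in $\mathcal P$ that does not contain $1$. It therefore consists of the affine functions vanishing at some point $o$ of the affine hull of $\mathcal W$. All $q_k$ vanish at $o$, so $q_1$ has an irreducible factor $\pi$ with $\pi(o)=0$. Since $y_1,y_2\in\mathcal P'\mathcal P$, some $q_k$ is not divisible by $\pi$.

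Let $\partial_{ia}$ denote the derivative along the orthogonal projection of the $(i,a)$-th unit vector to $E$. By (2), $\partial_{ia}W_{ib}=W_{ia}(\delta_{ab}-W_{ib})$. In the coordinates $W_{ia}$, $a<c$, this gives
$$\frac\partial{\partial W_{ia}}=\frac{\partial_{ia}}{W_{ia}}-\frac{\partial_{ic}}{W_{ic}}.$$
All functions $\partial_{ia}\log(q_1/q_k)$ lie in $\mathcal U$ and are therefore polynomials. So $\mathrm d\log(q_1/q_k)$ has poles only along the $W_{ia}$, and $q_1/q_k$ is a constant multiple of $\prod_{i,a}W_{ia}^{\varepsilon_{ia}}$ with integers $\varepsilon_{ia}$.

In particular, $\pi$ is a multiple of some $W_{ia}$ with $W_{ia}(o)=0$ and $\varepsilon_{ia}>0$. But then
$$\partial_{ia}\log(q_1/q_k)=\varepsilon_{ia}-W_{ia}\sum_b\varepsilon_{ib}$$
is an element of $\mathcal U$ that does not vanish at $o$. This contradiction completes Case 3.

In all three cases $N\ge N_*$, which proves the theorem. ∎
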